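# A Short Proof of the Contraction Property for Covariance Estimation From Quadratic Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang and Zhao estimate a sparse covariance matrix from quadratic measurements by solving a sequence of weighted ℓ₁ problems. Their main theorem bounds the error of each stage by an oracle term, an optimization term and a fraction of the previous error. In this paper, we derive this bound, with the same constants, from one entrywise comparison between the weights and the previous error. The proof uses no enlarged support sets, no cardinality estimates and no restricted smoothness. The printed theorem leaves three customary tuning conditions unstated. We state them and show by example that none can be omitted. We also extend the argument to curvature restricted to a cone or to sparse matrices, and verify the cone condition for nondegenerate sub-Gaussian designs.**

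## I. Introduction

When a high-dimensional data stream cannot be stored, one can still record its energy along a few random directions. Each such record is a quadratic measurement of the covariance matrix. Chen, Chi and Goldsmith [2] showed that ℓ₁ minimization recovers a sparse covariance matrix from few of them. To remove the bias of the ℓ₁ norm, Wang and Zhao [1] use a nonconvex penalty and a majorization-minimization (MM) algorithm. Their main result, [1, Theorem 9], states that the iterates contract toward the true matrix until they reach the oracle error.

Contraction bounds of this kind go back to T. Zhang [3]. Huang and C.-H. Zhang [4] treated general convex losses, and Fan *et al.* [5] allowed inexact subproblem solutions. Li *et al.* [6] worked under local sparse eigenvalue conditions, and Wei and Zhao [8] considered covariance estimation from complete samples. The analysis closest to ours is the deterministic one of Pan, Sun and Zhou [7, Propositions 2.1 and 2.2]. The proof for [1] is in an online supplement that we have not consulted, so our comparison is with this literature.

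The established argument has four parts:

1. Enlarge the true support, at each stage, by the indices whose weights are small.
2. Prove an error bound for any such enlarged set of controlled size.
3. Show by induction that its size stays of order $s$.
4. Convert the gradient, tolerance and bias terms back into terms on the true support, plus multiples of the previous error.

In this paper, we show that the enlarged sets are unnecessary. The observation behind them, due to [3], is that a weight can be wrong only where the previous iterate is inaccurate. We apply it to each entry before summing. One use of the Cauchy–Schwarz inequality then gives the final three terms, and only a scalar recursion remains. The first stage needs no separate error analysis. The use of the optimality condition and the localization by convexity are standard [5], [7].

## II. Measurement Model and Nonconvex Estimator

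### A. The Measurement Model

Let $x_1,\dots,x_n\in\mathbb R^d$ be independent copies of a centered vector with covariance $\Sigma^\star\succ0$, and let $S=\frac1n\sum_t x_tx_t^\top$. With sensing vectors $a_i$ and noise $\eta$, the data are

$$y=\mathcal A(S)+\eta,\qquad \mathcal A(\Sigma)=(a_i^\top\Sigma a_i)_{i=1}^m. \tag{1}$$

All matrices are symmetric, and $\|\cdot\|_1$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\max}$ are entrywise norms. The support of $\Sigma^\star$ is $\mathcal S$, and $s=|\mathcal S|$. Since $\Sigma^\star\succ0$, the set $\mathcal S$ contains the diagonal.

### B. The Nonconvex Estimator

For $\tau,\lambda>0$, the problem studied in [1] is

$$\min_{\Sigma\succ0}\ f(\Sigma)+\sum_{i,j}p_\lambda(|\Sigma_{ij}|),\qquad f(\Sigma)=\frac1{2m}\|y-\mathcal A(\Sigma)\|_2^2-\tau\log\det\Sigma. \tag{2}$$

The function $f$ is smooth and strictly convex. We need the following part of [1, Assumption 1].

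**Assumption 1.** *The function $p'_\lambda:[0,\infty)\to[0,\lambda]$ is nonincreasing and vanishes on $[\alpha\lambda,\infty)$ for some $\alpha>0$.*

## III. Optimization Algorithm

Each MM stage approximately minimizes $f(\Sigma)+\|\Lambda\odot\Sigma\|_1$ for a weight matrix $\Lambda$.

**Definition 2.** A matrix $\Sigma\succ0$ is *$\varepsilon$-optimal* for $\Lambda$ if

$$\nabla f(\Sigma)+\Lambda\odot\Xi=R\quad\text{for some }\Xi\in\partial\|\Sigma\|_1\text{ and }\|R\|_{\max}\le\varepsilon. \tag{3}$$

Averaging with transposes, we may take $\Xi$ and $R$ symmetric.

> **Algorithm 1** ([1]). Set $\tilde\Sigma^{(0)}=I$. For $k=1,\dots,K$, set $\Lambda^{(k-1)}_{ij}=p'_\lambda(|\tilde\Sigma^{(k-1)}_{ij}|)$ and let $\tilde\Sigma^{(k)}$ be any $\varepsilon$-optimal matrix for $\Lambda^{(k-1)}$.

## IV. Statistical Analysis

### A. Assumptions

The next two conditions are Assumptions 6 and 7 of [1].

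**Assumption 3** (Signal Strength)**.** *For some $\mu\in(0,\alpha)$ with $p'_\lambda(\mu\lambda)\ge\lambda/2$, we have $|\Sigma^\star_{ij}|\ge(\alpha+\mu)\lambda$ on $\mathcal S$.*

**Assumption 4** (Restricted Strong Convexity)**.** *There are $\rho^->0$ and $r\in(0,\infty]$ such that all $\Sigma,\Sigma'$ in $\mathcal B=\{\Sigma\succ0:\|\Sigma-\Sigma^\star\|_{\rm F}\le r\}$ satisfy*

$$f(\Sigma')\ge f(\Sigma)+\langle\nabla f(\Sigma),\Sigma'-\Sigma\rangle+\frac{\rho^-}{2}\|\Sigma'-\Sigma\|_{\rm F}^2. \tag{4}$$

We have corrected two misprints: [1] omits the square, and places the increment in $\mathcal B$ instead of the two points. The radius in [1] is $r=\rho^-/(4\tau\kappa)$, where $\kappa$ is any constant with $\kappa^{-1}I\preceq\Sigma^\star\preceq\kappa I$. We allow any radius.

Write $G=\nabla f(\Sigma^\star)$ and

$$b=\|G_{\mathcal S}\|_{\rm F}+\varepsilon\sqrt s,\qquad \gamma=\frac\lambda2-\|G\|_{\max}-\varepsilon,\qquad \delta=\frac1{\mu\rho^-},\qquad W=\lambda\sqrt s+\frac b{1-\delta}.$$

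**Assumption 5** (Tuning)**.** *(a) $\gamma\ge0$; (b) $\delta<1$; (c) $W<\rho^-r$.*

Condition (a) says that $\lambda$ dominates the noise, and (b) identifies the contraction factor. Condition (c) says that $\mathcal B$ accommodates an error of order $\lambda\sqrt s/\rho^-$. For the radius of [1], it reads $4\kappa\tau W<(\rho^-)^2$.

Conditions of these three types are customary; see [7, Proposition 2.2] and [6, Assumptions 3 and 4]. They are not displayed in [1, Theorem 9], where tuning is postponed to the corollaries. Section V shows that the statement is false if any one of them is simply dropped.

### B. Statistical Guarantees and Consequences

**Theorem 6** (Contraction Property)**.** *Under Assumptions 1 and 3–5, the iterates of Algorithm 1 satisfy, for $1\le k\le K$,*

$$\|\tilde\Sigma^{(k)}-\Sigma^\star\|_{\rm F}\le\frac1{\rho^-}\Big(\|(\nabla f(\Sigma^\star))_{\mathcal S}\|_{\rm F}+\varepsilon\sqrt s\Big)+\delta\,\|\tilde\Sigma^{(k-1)}-\Sigma^\star\|_{\rm F}. \tag{5}$$

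*Remark 7.* Inequality (5) is the conclusion of [1, Theorem 9]. Here it holds for every realization of the data that satisfies the assumptions, with no further exceptional event and no condition on $m$. The distributional assumptions and the restricted smoothness assumption of [1] are not used.

When $m<d(d+1)/2$, the least-squares term is flat in some directions, so it matters that (4) is needed only in few directions. The next result covers both usual ways of restricting it.

**Corollary 8.** *If $\gamma>0$, Theorem 6 remains true when Assumption 4 is replaced by either of the following.*

1. *Inequality (4) holds for those $\Sigma,\Sigma'\in\mathcal B$ with $\|\Sigma'-\Sigma\|_1\le(\sqrt s+W/\gamma)\|\Sigma'-\Sigma\|_{\rm F}$.*
2. *Inequality (4), and its reverse with $\rho^+$ in place of $\rho^-$, hold for those $\Sigma,\Sigma'\in\mathcal B$ supported on a common set of at most $s+s^\diamond$ entries, where $s^\diamond\ge2+(1+\rho^+/\rho^-)^2(W/\gamma)^2$.*

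For example, $\gamma\ge\lambda/8$ and $\delta\le1/2$ give $b\le\frac38\lambda\sqrt s$ and $W/\gamma\le14\sqrt s$. The second case then needs only $s^\diamond\ge\beta s$, with $\beta$ depending on $\rho^+/\rho^-$ as in [6]. The first case lets us derive the curvature from the design.

**Corollary 9.** *Let the $a_i$ be independent copies of a vector $a$ whose coordinates have sub-Gaussian norm at most $M$. Suppose that, for some $u,q>0$,*

$$\mathbb P\big(|a^\top\Delta a|\ge u\|\Delta\|_{\rm F}\big)\ge q\quad\text{for all symmetric }\Delta. \tag{6}$$

*Put $\rho^-=u^2q^2/4$, and let $m\ge Cs\log(e^2d^2/s)$ for a sufficiently large $C=C(M,u,q)$. With probability at least $1-e^{-q^2m/8}$, inequality (5) holds for all $k$ whenever Assumptions 1 and 3 hold, $\gamma\ge\lambda/8$ and $\delta\le1/2$.*

Compared with [1], the sample size has one logarithm instead of two, and the exponent has $m$ instead of $\sqrt m$. (Since $s\ge d$, we read the $d$ inside the logarithm in [1] as $d^2$.) Gaussian vectors satisfy (6) with absolute constants, by the Paley–Zygmund inequality. Some such condition is needed for the design to supply curvature: if $a$ has $\pm1$ entries, then $\mathcal A$ annihilates every traceless diagonal matrix. Both corollaries are proved in the Appendix.

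### C. Proof of Theorem 6

Define

$$\Delta^{(k)}=\tilde\Sigma^{(k)}-\Sigma^\star,\qquad U^{(k)}_{ij}=\min\{|\Delta^{(k)}_{ij}|/\mu,\ \lambda\},\qquad w_k=b+\|U^{(k-1)}\|_{\rm F}.$$

Fix $k$ and abbreviate $\Delta=\Delta^{(k)}$, $\Lambda=\Lambda^{(k-1)}$, $U=U^{(k-1)}$.

*The weights.* We claim that

$$\Lambda_{ij}\le U_{ij}\ \text{ on }\mathcal S,\qquad \Lambda_{ij}\ge\lambda/2-U_{ij}\ \text{ off }\mathcal S. \tag{7}$$

If $U_{ij}=\lambda$, this follows from $0\le\Lambda_{ij}\le\lambda$. Otherwise $|\Delta^{(k-1)}_{ij}|<\mu\lambda$. On $\mathcal S$ we then have $|\tilde\Sigma^{(k-1)}_{ij}|>\alpha\lambda$, so $\Lambda_{ij}=0$. Off $\mathcal S$ we have $\Lambda_{ij}\ge p'_\lambda(\mu\lambda)\ge\lambda/2$.

*The sum.* By (3), $\nabla f(\tilde\Sigma^{(k)})-G=R-G-\Lambda\odot\Xi$. Off $\mathcal S$ we have $\Xi_{ij}\Delta_{ij}=|\Delta_{ij}|$. Hence (7) gives

$$(R-G-\Lambda\odot\Xi)_{ij}\,\Delta_{ij}\le\begin{cases}(U_{ij}+|G_{ij}|+\varepsilon)\,|\Delta_{ij}|&\text{on }\mathcal S,\\ (U_{ij}-\gamma)\,|\Delta_{ij}|&\text{off }\mathcal S.\end{cases}$$

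Put $\phi(\Delta)=\langle\nabla f(\Sigma^\star+\Delta)-G,\Delta\rangle$. Summing and applying Cauchy–Schwarz,

$$\phi(\Delta)+\gamma\|\Delta_{\mathcal S^c}\|_1\le w_k\|\Delta\|_{\rm F}. \tag{8}$$

*The curvature.* For $\Delta\ne0$, let $t=\min\{1,r/\|\Delta\|_{\rm F}\}$. Adding (4) for the points $\Sigma^\star$ and $\Sigma^\star+t\Delta$ in both orders gives $\phi(t\Delta)\ge\rho^-t^2\|\Delta\|_{\rm F}^2$. Convexity of $f$ gives $\phi(\Delta)\ge\phi(t\Delta)/t$. Since $\gamma\ge0$, (8) yields $\rho^-\min\{\|\Delta\|_{\rm F},r\}\le w_k$, which also holds for $\Delta=0$. As $W<\rho^-r$,

$$w_k\le W\quad\Longrightarrow\quad\|\Delta^{(k)}\|_{\rm F}\le w_k/\rho^-. \tag{9}$$

*The recursion.* The matrix $\Delta^{(0)}=I-\Sigma^\star$ is supported on $\mathcal S$, so $w_1\le b+\lambda\sqrt s\le W$. If $w_k\le W$, then (9) gives

$$w_{k+1}\le b+\|\Delta^{(k)}\|_{\rm F}/\mu\le b+\delta W\le W.$$

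Thus the bound in (9) holds for every $k$. Substituting $w_k\le b+\|\Delta^{(k-1)}\|_{\rm F}/\mu$ gives (5). ∎

## V. Examples

We show that no part of Assumption 5 can be omitted, however large $m$ is. Take $n=1$, $\eta=0$, $\varepsilon=0$ and the capped ℓ₁ penalty, $p'_\lambda(t)=\lambda\mathbf 1\{t<\alpha\lambda\}$. In each example $r=\rho^-/(4\tau\kappa)$ is below the least eigenvalue of $\Sigma^\star$, so the smoothness assumption of [1] holds along with its other assumptions. The other two parts of Assumption 5 also hold.

*Condition (a).* Let $d=2$ and $a\sim\mathcal N(0,I)$. Let $x=\xi(\sigma_1,\sigma_2)^\top$, with independent random signs $\sigma_1,\sigma_2$ and an independent $\xi^2$ uniform on $\{1/2,3/2\}$. Then $\Sigma^\star=I$. Take $\tau=2$, $\kappa=\rho^-=1$, $\mu=2$, $\alpha=3$ and $\lambda=1/20$.

As $m\to\infty$, the operator $\mathcal A^*\mathcal A/m$ tends almost surely to $E\mapsto2E+(\operatorname{tr}E)I$, so (4) eventually holds. On the event $\xi^2=1/2$, we get $G_{\mathcal S}\to0$ and $|G_{12}|\to1$. Inequality (5) at $k=1$ would force $\tilde\Sigma^{(1)}\to I$, and so $|\nabla f(\tilde\Sigma^{(1)})_{12}|\to1$. But (3) bounds this entry by $\lambda$. With probability $1/2$, therefore, (5) fails for all large $m$.

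*Condition (b).* Let $d=1$, $a=\pm1$, $\lambda=\rho^-=1$ and $\alpha=2$. Fix any $\mu\in(0,1)$ and put $v=2+\mu$. For small $\tau$, take $\kappa=1/(6\tau)$, so that $r=3/2$. Let $x$ be symmetric with $x^2=v\pm\tau/v$ equally likely, so that $\Sigma^\star=v$.

When $x^2=v-\tau/v$, we have $f'(t)=(t-v)(1+\tau/(vt))$ and $b=0$. The first iterate solves $f'(t)=-1$ and tends to $1+\mu<2$ as $\tau\to0$. For small $\tau$, the weight thus stays equal to $1$, and the second iterate equals the first. Hence (5) fails at $k=2$ for every contraction factor below $1$. In particular, the constant $1$ in the condition $\mu\rho^->1$ cannot be lowered.

*Condition (c).* Let $d=1$, and let $a$ and $x$ be random signs. Take $\tau=1/10$, $\lambda=1/4$, $\mu=1$ and $\alpha=2$. Then $\Sigma^\star=1$, $f(t)=\frac12(1-t)^2-\tau\log t$ and $b=\tau$.

The first weight is zero, so the first iterate satisfies $t_1-1=\tau/t_1$, and $1<t_1<1+\tau=f''(1)$. Any $\rho^-\in(t_1,1+\tau)$ satisfies (4) once $\kappa$ is large enough. Inequality (5) at $k=1$ then reads $\tau/t_1\le\tau/\rho^-$, which is false.

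## VI. Conclusion and Discussion

We have obtained the contraction theorem of [1], with its tuning conditions made explicit, from the entrywise bound (7). The proof of Theorem 6 applies to any differentiable convex loss satisfying (4). Unrolling $w_{k+1}\le b+\delta w_k$ gives

$$\|\tilde\Sigma^{(K)}-\Sigma^\star\|_{\rm F}\le\frac1{\rho^-}\Big(\frac b{1-\delta}+\delta^{K-1}\lambda\sqrt s\Big),$$

so the oracle term dominates after logarithmically many stages. Bounding $G$ in terms of $m$ and $n$ is a separate question, and we make no claim about the explicit rates in [1, Corollaries 11 and 12].

## Appendix

### A. Proof of Corollary 8

Curvature was used only to prove (9). We therefore assume $w_k\le W$ and show that $\|\Delta\|_{\rm F}\le w_k/\rho^-$.

*Case 1.* Since $\phi\ge0$, inequality (8) gives $\|\Delta\|_1\le(\sqrt s+W/\gamma)\|\Delta\|_{\rm F}$. The proof of (9) applies (4) only to increments $\pm t\Delta$, so it is unchanged.

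*Case 2.* By (3), $\tilde\Sigma^{(k)}$ is the unique minimizer of

$$F(\Sigma)=f(\Sigma)-\langle R,\Sigma\rangle+\|\Lambda\odot\Sigma\|_1.$$

Extended by $+\infty$ outside the positive definite cone, $F$ is closed and convex. Having a unique minimizer, it has compact sublevel sets. So some $\hat\Sigma$ minimizes $F$ among matrices with at most $s^\diamond$ nonzero entries off $\mathcal S$. Let $J$ be the set of these entries, and put $\hat\Delta=\hat\Sigma-\Sigma^\star$.

The matrix $\hat\Sigma$ satisfies (3) on $\mathcal S\cup J$, with the same $R$ and its own subgradient. The proofs of (8) and (9) for $\hat\Delta$ involve only these entries. Hence $\|\hat\Delta\|_{\rm F}\le w_k/\rho^-<r$, and it suffices to show $\hat\Sigma=\tilde\Sigma^{(k)}$.

We bound $|J|$ through the upper curvature, as in [9]. On $J$ the subgradient has modulus one, so (3) and (7) give $|(\nabla f(\hat\Sigma)-G)_{ij}|\ge\gamma-U_{ij}$. Along the segment from $\Sigma^\star$ to $\hat\Sigma$, the Hessian of $f$ restricted to matrices supported on $\mathcal S\cup J$ has norm at most $\rho^+$. Therefore

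$$\gamma\sqrt{|J|}\le\|U\|_{\rm F}+\rho^+\|\hat\Delta\|_{\rm F}\le(1+\rho^+/\rho^-)W,$$

and $|J|\le s^\diamond-2$. Any further pair of entries $(i,j),(j,i)$ can thus be varied without violating the constraint. So $\hat\Sigma$ satisfies (3) at every entry and minimizes $F$ globally. ∎

### B. Proof of Corollary 9

We use the small-ball method [10], [11]. Define

$$\mathcal T=\{\Delta:\|\Delta\|_{\rm F}=1,\ \|\Delta\|_1\le15\sqrt s\},\qquad\psi(t)=\min\{|t|/u,1\},$$

$$Z=\sup_{\Delta\in\mathcal T}\Big(\mathbb E\,\psi(a^\top\Delta a)-\frac1m\sum_i\psi(a_i^\top\Delta a_i)\Big).$$

Let $H=\frac1m\sum_i\sigma_ia_ia_i^\top$, with independent random signs $\sigma_i$. Since $\psi$ is $1/u$-Lipschitz and $\psi(0)=0$, symmetrization and the Rademacher contraction inequality [12] give

$$\mathbb EZ\le\frac2u\,\mathbb E\sup_{\Delta\in\mathcal T}\langle H,\Delta\rangle.$$

Put $h=\log(e^2d^2/s)\in[2,m]$. Each entry of $H$ is an average of independent centered variables of sub-exponential norm at most $M^2$. Bernstein's inequality [12] gives $(\mathbb E|H_{jl}|^h)^{1/h}\le C_0M^2\sqrt{h/m}$ for an absolute constant $C_0$. For $\Delta\in\mathcal T$, Hölder's inequality for entrywise norms gives

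$$\langle H,\Delta\rangle\le\|H\|_h\,\|\Delta\|_1^{1-2/h}\|\Delta\|_{\rm F}^{2/h}\le15\,s^{1/2-1/h}\|H\|_h.$$

Because $(d^2/s)^{1/h}\le e$, we obtain

$$\mathbb EZ\le\frac{30eC_0M^2}{u}\sqrt{\frac{sh}m}\le\frac q4$$

when $C$ is large enough.

Changing one $a_i$ changes $Z$ by at most $1/m$. The bounded differences inequality [12] gives $\mathbb P(Z>\mathbb EZ+t)\le e^{-2mt^2}$, so $Z\le q/2$ with probability at least $1-e^{-q^2m/8}$. By (6), $\mathbb E\,\psi(a^\top\Delta a)\ge q$ on $\mathcal T$. On the event $Z\le q/2$, every $\Delta\in\mathcal T$ therefore satisfies

$$\frac1m\|\mathcal A(\Delta)\|_2^2\ge\Big(\frac um\sum_i\psi(a_i^\top\Delta a_i)\Big)^2\ge\frac{u^2q^2}4=\rho^-.$$

The barrier term of $f$ is convex, and $\sqrt s+W/\gamma\le15\sqrt s$. So the first case of Corollary 8 applies with $r=\infty$, for which Assumption 5(c) is automatic. ∎

## References

[1] W. Wang and Z. Zhao, "Achieving oracle rate for large covariance matrix estimation from quadratic measurements," in *Proc. IEEE Int. Symp. Inf. Theory (ISIT)*, 2025.

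[2] Y. Chen, Y. Chi, and A. J. Goldsmith, "Exact and stable covariance estimation from quadratic sampling via convex programming," *IEEE Trans. Inf. Theory*, vol. 61, no. 7, pp. 4034–4059, 2015.

[3] T. Zhang, "Analysis of multi-stage convex relaxation for sparse regularization," *J. Mach. Learn. Res.*, vol. 11, pp. 1081–1107, 2010.

[4] J. Huang and C.-H. Zhang, "Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications," *J. Mach. Learn. Res.*, vol. 13, 2012; arXiv:1112.6363.

[5] J. Fan, H. Liu, Q. Sun, and T. Zhang, "I-LAMM for sparse learning: Simultaneous control of algorithmic complexity and statistical error," *Ann. Stat.*, vol. 46, no. 2, pp. 814–841, 2018.

[6] X. Li, L. F. Yang, J. Ge, J. Haupt, T. Zhang, and T. Zhao, "On quadratic convergence of DC proximal Newton algorithm for nonconvex sparse learning in high dimensions," arXiv:1706.06066, 2017.

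[7] X. Pan, Q. Sun, and W.-X. Zhou, "Iteratively reweighted ℓ₁-penalized robust regression," *Electron. J. Stat.*, vol. 15, 2021; arXiv:1907.04027.

[8] Q. Wei and Z. Zhao, "Large covariance matrix estimation with oracle statistical rate via majorization-minimization," *IEEE Trans. Signal Process.*, vol. 71, pp. 3328–3342, 2023.

[9] C.-H. Zhang and J. Huang, "The sparsity and bias of the Lasso selection in high-dimensional linear regression," *Ann. Stat.*, vol. 36, no. 4, pp. 1567–1594, 2008.

[10] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.*, no. 23, pp. 12991–13008, 2015.

[11] J. A. Tropp, "Convex recovery of a structured signal from independent random linear measurements," in *Sampling Theory, a Renaissance*. Birkhäuser, 2015.

[12] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford Univ. Press, 2013.
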